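# Optimal Communication Rates of Client-Aided Two-Party Control Over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the accuracy $\epsilon$, how many bits per step a client must send to each of two servers that run a stable linear controller on bounded measurements. The servers are semi-honest and non-colluding. They receive additive shares of binary fixed-point measurements and auxiliary inputs independent of the measurements, and privacy is statistical over the entire infinite horizon. For a public controller with $p$ measurements and $m$ control inputs, the optimal rate is $(p+\frac{mp}{m+p}+o(1))\log_2(1/\epsilon)$, for almost every feedthrough matrix and every privacy error below $1/2$. For a secret controller from a compact family in which the feedthrough matrix can be freely perturbed, it is $(m+2p+o(1))\log_2(1/\epsilon)$, for every sufficiently small positive privacy error. Both lower bounds allow unlimited computation and interaction between the servers.

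## I. Introduction

Encrypted control lets a plant use remote servers without showing them its signals. Because the underlying arithmetic is modular, multiplication by a real gain lengthens the numbers involved, and a dynamic controller eventually overflows. Remedies include re-encryption [3] and finite impulse response (FIR) approximation [4].

Secret sharing between two servers [2] offers another remedy. Teranishi and Tanaka [1] combined Beaver triples [19] with a truncation protocol from [5] to run any linear controller indefinitely. For order $n$, their client sends each server $3(n+m)(n+p)+2n+p$ words per step, and a word has about $2\log_2(1/\epsilon)$ bits plus a security margin. They reduce this cost by a change of coordinates and by pseudorandom primitives. The latter give only computational security, as does a recent lattice-based protocol for static gains [6].

Secure truncation has also been studied extensively in machine learning [7]–[11], with a focus on constructions. General lower bounds for secure computation [12], [13] concern prescribed finite functionalities. They do not directly cover an approximate task, in which the protocol chooses its own modulus, precision, and rounding errors.

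In this paper, we find the limit of all information-theoretic improvements in the client-aided model of [1], for stable controllers and bounded measurements. The contributions are the following.

- For a **public controller** with almost any feedthrough matrix, we prove that $(p+\frac{mp}{m+p}-o(1))\log_2(1/\epsilon)$ bits per step are necessary if the total privacy error is below $1/2$. The second term is a cost of the infinite horizon and disappears for any fixed horizon.
- We attain this rate with **perfect privacy**. Besides sharing its measurements, the client only shares random bits. For a single-input single-output controller the coefficient is $3/2$, so double-length words are wasteful and single-length words alone are insufficient.
- For a **secret controller** whose feedthrough matrix can vary in an open set, the optimal coefficient is exactly $m+2p$ when the privacy error is small and positive. This is the setting of [1], where the coefficient is $6(n+m)(n+p)+4n+2p$.

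The number $mp/(m+p)$ is familiar from the approximation of real subspaces by rational ones [14]. Our main point is that it governs all private protocols in this model, however nonlinear or interactive.

Section II defines the problem, and Section III describes a basic subprotocol. Sections IV and V treat public and secret controllers. Section VI gives examples, and Section VII concludes.

*Notation:* Logarithms are to base 2, and $\mathbb Z_q=\mathbb Z\cap[-q/2,q/2)$. The symbol $\|\cdot\|$ denotes the $\ell_\infty$ norm and its induced norm, $\operatorname{dist}(w)$ is the distance from $w$ to the nearest integer vector, and $\lceil\cdot\rfloor$ is rounding. An integer is *$S$-smooth* if it has no prime factor above $S$. We put $\gamma=mp/(m+p)$.

## II. Problem Setting

Consider the controller
$$x(t+1)=Ax(t)+By(t),\qquad u(t)=Cx(t)+Dy(t),\qquad x(0)=0,$$
where $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^p$, and $u(t)\in\mathbb R^m$. Its Markov parameters are $G_0=D$ and $G_j=CA^{j-1}B$.

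**Assumption 1.** The matrix $A$ is Schur stable, and every sequence with $\|y(t)\|\le1$ is an admissible measurement.

Arbitrary measurements account for disturbances and references. Without these, all signals of a stable loop converge to zero.

A *protocol* has public integers $\ell_y,\ell_u\ge0$ and $q>2^{\ell_y+1}$. At time $t$, it proceeds as follows.

1. The client computes $\bar y(t)=\lceil2^{\ell_y}y(t)\rfloor$, draws $Y_1(t)$ uniformly from $\mathbb Z_q^p$, and sets $Y_2(t)=\bar y(t)-Y_1(t)\bmod q$. It sends $Y_i(t)$ and an auxiliary input to party $P_i$.
2. The parties exchange any finite number of messages, using private coins.
3. Each $P_i$ returns $U_i(t)\in\mathbb Z_q^m$. The client forms $\tilde u(t)=U_1(t)+U_2(t)\bmod q$ and outputs $\hat u(t)=2^{-\ell_u}\tilde u(t)$.

The auxiliary inputs may include a finite offline message. Over the first $T$ steps, the *view* $V_i$ consists of $Y_i$, the auxiliary inputs $\mathsf{aux}_i$, the coins of $P_i$, and the transcript $\Pi$ between the parties. All of these are discrete.

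**Assumption 2.** The parties are semi-honest and do not collude. The auxiliary inputs are independent of the measurements, their shares, and the parties' coins.

The joint law of the auxiliary inputs is otherwise arbitrary and may depend on the controller. The independence holds in [1], and without it the client could compute and share $u(t)$ itself.

**Definition 1.** A protocol for a family $\mathcal C$ of controllers is *$\epsilon$-accurate* if $\|u(t)-\hat u(t)\|\le\epsilon$ always holds. It is *$\sigma$-private* if, for every $T$ and $i$, the laws of $V_i$ under any two choices of controller and measurements have statistical distance at most $\sigma$.

Let $\mathcal N_i(T)$ be the number of possible values of $\mathsf{aux}_i$ over the first $T$ steps. The *auxiliary rate* and the *rate* are
$$b=\max_i\limsup_{T\to\infty}\frac{\log\mathcal N_i(T)}T,\qquad R=p\log q+b.$$
Let $R^*(\epsilon,\sigma)$ be the infimum of $R$ over $\epsilon$-accurate, $\sigma$-private protocols. The controller is *public* if $\mathcal C$ has one element. All asymptotics are for $\epsilon\to0$ with $\mathcal C$ and $\sigma$ fixed.

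## III. Division of Shares

It is convenient to divide shares by $q$ and work modulo 1. Shares of $a$ give shares of integer multiples of $a$ for free. They do not give shares of $a/Q$, because their sum may have wrapped around.

The following protocol removes the wrap. It combines two known ideas: the wrap of a small secret is determined by the leading bits of its shares [8]–[10], and a shared random bit converts Boolean shares into arithmetic ones (see [5]).

**Protocol 1** ($\mathsf{Div}$). The inputs are shares modulo 1 of a number $a$ with $|a|<1/4$, and a public $Q\in\mathbb N$.

1. The client draws a bit $r$ and sends uniform shares $r_1+r_2\equiv r\pmod{2Q}$.
2. $P_1$ adds $1/4$ to its share. Let $a_i\in[0,1)$ be the resulting shares, and let $\mu_i=\lfloor2a_i\rfloor$.
3. Each $P_i$ announces the parity of $\mu_i+r_i$. Let $e$ be the exclusive or of the two bits.
4. Each $P_i$ outputs $(2a_i-\mu_i-(1-2e)r_i)/(2Q)$, from which $P_1$ also subtracts $(e+\frac12)/(2Q)$.

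**Lemma 1.** *The outputs add up to $a/Q$ modulo 1. What each party receives is uniform and independent of all earlier data.*

*Proof.* Since $0<a+\frac14<\frac12$, we have $a_1+a_2=a+\frac14+(\mu_1\vee\mu_2)$. Also,
$$2(\mu_1\vee\mu_2)=\mu_1+\mu_2+(\mu_1\oplus\mu_2),\qquad \mu_1\oplus\mu_2=e+(1-2e)r.$$
Substitution gives the first claim. The second holds because $r_i$ and the parity of $r_{3-i}$ are fresh and jointly uniform. ∎

## IV. Two-Party Computation of Public Controllers

The main result of this paper is the following.

**Theorem 1.** *Under Assumptions 1 and 2, for almost every $D\in\mathbb R^{m\times p}$, every public controller with feedthrough matrix $D$, and every $0\le\sigma<1/2$,*
$$R^*(\epsilon,\sigma)=\Big(p+\frac{mp}{m+p}+o(1)\Big)\log\frac1\epsilon .$$

*Proof.* See Appendix E, which combines the lemmas below. ∎

One property of $D$ used in the proof is that, for every $\eta>0$, there is $c>0$ with
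$$\operatorname{dist}(Dk)\ge c\|k\|^{-p/m-\eta}\qquad\text{for all nonzero }k\in\mathbb Z^p.\tag{1}$$
This holds for almost every $D$ by the Borel–Cantelli lemma. The lower bound needs nothing else about $D$.

### A. Lower Bound

We first state a bound in integer units that does not depend on the modulus.

**Lemma 2.** *Suppose the client may share any integer sequence with $\|\bar y(t)\|\le X$, where $X\in\mathbb N$ and $q>2X$. Suppose the protocol is $\sigma$-private with $\sigma<1/2$ and always satisfies*
$$\Big\|\tilde u(t)-\sum_{j=0}^t\Gamma_j\bar y(t-j)\Big\|\le E$$
*for some real $m\times p$ matrices $\Gamma_j$ and $E>0$. If $h\in\mathbb N$ satisfies*
$$\operatorname{dist}(\Gamma_0k)\ge 2hE/X\qquad\text{for all }k\in\mathbb Z^p\text{ with }0<\|k\|<h,\tag{2}$$
*then $b\ge p\log h-2p-5m$.*

*Proof.* See Appendix A. ∎

The proof follows a random walk through executions, holding the view of each party fixed in turn. The input share of $P_1$ winds around the modulus about $h$ times, and its output share must record the winding numbers. Only the auxiliary input can carry this record.

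The lemma also settles the cost of the truncation step of [1] up to eight bits. That step maps shares of a $\kappa$-bit signed integer $v$ to shares of $\lceil v/2^\ell\rfloor+w$ with $w\in\{-1,0,1\}$. It uses $2\log q$ auxiliary bits.

**Corollary 1.** *Let $\kappa\ge2\ell+3$, $q>2^{\kappa+1}$, and $\sigma<1/2$. The optimal auxiliary rate for a $\sigma$-private infinite sequence of such truncations lies between $\ell-7$ and $\ell+1$.*

*Proof.* Apply Lemma 2 with $\Gamma_0=2^{-\ell}$, $X=2^{\kappa-1}-1$, $E=3/2$, and $h=2^\ell$. For the upper bound, run $\mathsf{Div}$ on $v/q$ with $Q=2^\ell$, multiply the output shares by $q$, and round. ∎

**Remark 1.** The security bound $2^{-\lambda}$ for truncation in [1] applies to one invocation. Party $P_1$ sees $v$ plus a mask of known mean, so it eventually learns a constant $v$ by averaging. Substituting $\mathsf{Div}$ removes this leakage.

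**Remark 2.** Both the infinite horizon and the threshold $1/2$ are essential. Over a fixed horizon $T$, the parties can announce the bits $\mu_i$ of their input shares. They then hold shares over the integers and can run the controller locally, in the spirit of [7]. Each party can predict the other's bit except with probability $O(2^{\ell_y}/q)$, so $R=p\log(T/(\sigma\epsilon))+O(1)$ suffices for $\sigma>0$. For $\sigma=1/2$, a fair coin can select one party to receive all shares, and again $b=0$.

### B. Controller Computation Protocol

For $F'\in\mathbb Q^{d_1\times d_2}$, let $\operatorname{den}(F')$ be the index of $\mathbb Z^{d_2}$ in the group generated by $\mathbb Z^{d_2}$ and the rows of $F'$. By lattice duality, it is also the index of $\{k\in\mathbb Z^{d_2}:F'k\in\mathbb Z^{d_1}\}$ in $\mathbb Z^{d_2}$. The next lemma evaluates $F'$ with about $\log\operatorname{den}(F')$ auxiliary bits, provided that this denominator is smooth.

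**Lemma 3.** *Let $\operatorname{den}(F')$ be $S$-smooth, $S\ge2$. Suppose the parties hold shares over $\mathbb Z_q$ of an integer vector $z$ with $4d_2S^2\|z\|<q$. Then they can compute shares of an integer vector within distance 1 of $F'z$. The computation proceeds row by row and needs only the entries of $z$ that occur in the rows so far. Its only interaction consists of at most*
$$J=d_1+\log\operatorname{den}(F')/\log S$$
*calls to $\mathsf{Div}$, which use at most $\log\operatorname{den}(F')+J$ auxiliary bits per party.*

*Proof.* See Appendix B. ∎

Ordinary rational approximations need not have smooth denominators. For an arbitrary irrational number, the known smooth approximations are far from Dirichlet quality [15]. For almost every matrix, however, smoothness costs nothing in the exponent.

**Lemma 4.** *For almost every $D$, every $\delta>0$, and all sufficiently large $\ell$, there is a rational matrix $D'$ with $\|D-D'\|\le2^{-\ell}$ such that $\operatorname{den}(D')$ is $2^{\delta\ell}$-smooth and at most $2^{(\gamma+\delta)\ell}$.*

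*Proof.* See Appendix C. ∎

The other Markov parameters can then be approximated without enlarging the denominator per step. Let $\mathbf G$ be the block lower triangular Toeplitz matrix with blocks $G_0,\dots,G_{\tau-1}$.

**Lemma 5.** *Fix $\tau$, and let $D$ satisfy (1). For every rational $D'$ with $\|D-D'\|\le2^{-\ell}$, there is a block lower triangular rational matrix $\mathbf G'$ such that $\|\mathbf G-\mathbf G'\|\le2^{-\ell+o(\ell)}$ and $\operatorname{den}(\mathbf G')$ divides $\operatorname{den}(D')^\tau$.*

*Proof.* See Appendix D. ∎

Divide time into blocks of $\tau$ steps. Let $F$ be the matrix of the map
$$(x(t),y(t),\dots,y(t+\tau-1))\mapsto(u(t),\dots,u(t+\tau-1),x(t+\tau)).$$
It has $d_1=m\tau+n$ rows and $d_2=p\tau+n$ columns, and it contains $\mathbf G$ as a submatrix.

**Protocol 2** (public controller). Set $\ell_y=\ell_u=\ell$.

1. *Offline:* Form $F'$ from $F$ by replacing $\mathbf G$ with $\mathbf G'$ and rounding the other entries to multiples of $2^{-\ell}$.
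2. *At every step:* The parties evaluate the next $m$ rows of $F'$ by Lemma 3 and return the resulting shares.
3. *At the end of a block:* They evaluate the last $n$ rows and keep the result as their shares of the encoded state.

No control input is delayed, because $F'$ is causal.

**Remark 3.** Some condition on $D$ is necessary, since a static integer gain needs no auxiliary input. The lower bound does apply to fixed-point controllers that are within $O(\epsilon)$ of a controller satisfying (1). An $\epsilon$-accurate protocol for the former is $O(\epsilon)$-accurate for the latter.

## V. Two-Party Computation of Secret Controllers

### A. Optimal Rate

When the controller is hidden too, the term $(1/m+1/p)^{-1}$ in Theorem 1 becomes $m+p$.

**Theorem 2.** *Let $\mathcal C$ be a compact set of controllers of fixed dimensions, and let Assumptions 1 and 2 hold. Suppose that, for some $A,B,C$, the set contains $(A,B,C,D)$ for all $D$ in a nonempty open set. If $0<\sigma\le1/(8m+2p+4)$, then*
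$$R^*(\epsilon,\sigma)=(m+2p+o(1))\log\frac1\epsilon .$$

*Proof.* See Appendix F. ∎

The upper bound uses matrix masks as in [7], [19]. It avoids double-length words by rejecting the rare masks that might wrap around.

**Protocol 3** (secret controller). Set $\ell_y=\ell_u=\ell$. Let $F'$ be $F$ rounded to multiples of $2^{-\ell}$. Let $z$ denote the encoded state and measurements of a block, with $\|z\|\le\beta2^\ell$ for a public $\beta$.

1. *Offline:* The client shares, in the group $2^{-\ell}\mathbb Z/q\mathbb Z$, the entries of $F'$ that causality does not force to vanish. It also sends a finite stock of masks. A *mask* consists of shares over $\mathbb Z_q$ of $r$ and $\lceil F'r\rfloor$, where $r$ is uniform in $\{0,\dots,q-1\}^{d_2}$.
2. *Online:* The client supplies $\lfloor(1+\delta)j\rfloor$ further masks during the first $j$ blocks.
3. In each block, the parties take a fresh mask. As the entries of $z$ arrive, they open those of $e\equiv z+r$ in $\{0,\dots,q-1\}$. If an entry lies outside $[\beta2^\ell,q-\beta2^\ell)$, they discard the mask and reopen the entries so far with a new one.
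4. For the rows that are due, each party rounds its share of $F'e$ and subtracts its share of $\lceil F'r\rfloor$.
5. If the masks ever run out, the parties exchange all shares from then on and compute in the clear.

### B. Comparison to Previous Works

Table I lists the coefficient of $\log(1/\epsilon)$ in the rate $R$.

**Table I. Client-to-server rates**

| Scheme | Controller | Coefficient |
|---|---|---|
| [1] | secret | $6(n+m)(n+p)+4n+2p$ |
| [1], Brunovsky form | secret | $6(n+m)p+10n+2p$ |
| Theorem 2 (optimal) | secret | $m+2p$ |
| [1] without Beaver triples | public | $4n+2p$ |
| FIR approximation on shares | public | $2p$ |
| Theorem 1 (optimal for almost every $D$) | public | $p+mp/(m+p)$ |

The pseudorandom variants in [1] and the protocol in [6] do not satisfy Definition 1, so our lower bounds do not apply to them. Our results concern communication only. We do not claim an efficient offline search for $D'$, and the client in Protocol 3 must apply $F'$ to every mask.

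## VI. Numerical Examples

Consider the dimensions $(n,m,p)=(4,2,2)$ of the four-tank controller in [1]. The two coefficients of [1] in Table I are 236 and 116, whereas Theorem 2 gives 6.

For a nonasymptotic example, take the public static gain $D=(\sqrt5-1)/2$ with $\ell_y=\ell_u=56$, $\epsilon=2^{-55}$, and a 59-bit prime $q$. The Fibonacci ratio $165580141/267914296$ differs from $D$ by less than $0.51\cdot2^{-56}$. One call to $\mathsf{Div}$ with this denominator gives a total error below $(0.31+0.51+1)2^{-56}<\epsilon$, from quantization, approximation, and rounding. Thus $b<29$ and $R<88$, while a double-length share alone has more than 112 bits.

Conversely, $\operatorname{dist}(Dk)\ge1/(3|k|)$ for $k\ne0$. Lemma 2 therefore applies with $X=2^{56}$, $E=2$, and $h=2^{26}$. It gives $b\ge19$ for these scalings and any $\sigma<1/2$, whatever the modulus.

## VII. Conclusion

We determined the leading term of the client's communication in client-aided two-party control with information-theoretic privacy over an infinite horizon. For stable controllers, the coefficient is $p+mp/(m+p)$ in the generic public case and $m+2p$ in the secret case of Theorem 2. The optimal rate for secret controllers with $\sigma=0$ remains open. Our lower bound covers that case, but Protocol 3 does not.

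## Appendix

An *execution* is a realization of $(\bar y,V_1,V_2)$ over $T$ steps that has positive probability. Both lower bounds use the standard rectangle property of interactive protocols (see, e.g., [13]).

**Exchange property.** Take an execution for some controller. Let $V_1'$ be any possible view, under any controller, with the same $\mathsf{aux}_1$ and $\Pi$ as $V_1$. If $\bar y'=Y_1'+Y_2\bmod q$ is admissible, then $(\bar y',V_1',V_2)$ is an execution for the original controller.

Indeed, the shares, auxiliary inputs, and coins jointly have positive probability by Assumption 2. By induction on the messages, they reproduce $\Pi$.

### A. Proof of Lemma 2

We may assume $h\ge2$. Fix $T$, let $\mathcal Y=\{-X,\dots,X\}^{pT}$, and let $\Gamma$ be the block Toeplitz matrix of the $\Gamma_j$. Put $r=qh/X>4$ and $\rho=2rE$, and let $N$ be the least even integer with $N\ge r^2$. Then $(\sqrt N+3)E\le\rho$. Condition (2) for a unit vector gives $\rho\le q/2$.

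*Step 1: Removing the leakage.* Let $\mathsf P$ be the law of an execution with $\bar y$ uniform on $\mathcal Y$, and let $\nu_i$ be the law of $V_i$. Define
$$g_i=\min\{1,\ \nu_i(V_i)/\mathsf P(V_i\mid\bar y)\}.$$
Privacy gives $\mathbb E g_i\ge1-\sigma$, and hence $\mathbb E[g_1g_2]\ge1-2\sigma$. The law $\mathsf P'$ proportional to $g_1g_2\mathsf P$ therefore satisfies
$$\mathsf P'(\bar y,V_i)\le\frac{\nu_i(V_i)}{(1-2\sigma)|\mathcal Y|}.$$
Take logarithms and expectations, and use the nonnegativity of the relative entropy between $\mathsf P'(V_i)$ and $\nu_i$. Under $\mathsf P'$, the Shannon entropy then satisfies
$$H(\bar y\mid V_i)\ge\log|\mathcal Y|-c_\sigma,\qquad c_\sigma=-\log(1-2\sigma).\tag{3}$$

*Step 2: The walk.* We resample alternately, as in entropy proofs of path-counting inequalities [21]. Draw an execution $\omega_1$ from $\mathsf P'$. Let $W_0$ be its view $V_1$. Let $W_j$ be the view $V_2$ of $\omega_j$ for odd $j$, and the view $V_1$ of $\omega_j$ for even $j$. Draw $\omega_{j+1}$ from $\mathsf P'$ conditioned on containing $W_j$.

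Every $\omega_j$ has law $\mathsf P'$, and all have the same transcript. Given $W_j$, the executions up to $j$ are independent of the later ones. Write $\bar y_j$ for the input of $\omega_j$. The chain rule and (3) give
$$H(\bar y_1,\dots,\bar y_N\mid W_0)\ge\sum_{j=1}^NH(\bar y_j\mid W_{j-1})\ge N\log|\mathcal Y|-Nc_\sigma.\tag{4}$$

Let $e_j=\tilde u_j-\Gamma\bar y_j$ be the error of $\omega_j$. Put $s=\sum_j(-1)^j\bar y_j$ and $e=\sum_j(-1)^je_j$. The intermediate shares cancel, so that modulo $q$,
$$Y_1(W_N)-Y_1(W_0)\equiv s,\qquad U_1(W_N)-U_1(W_0)\equiv\Gamma s+e.\tag{5}$$

*Step 3: Errors accumulate as $\sqrt N$.* We use the forward–backward martingale decomposition (see [16]). Let $f_j$ be the conditional mean under $\mathsf P'$ of the error given the view $W_j$. Since $N$ is even,
$$2e=\sum_{j=1}^N(-1)^j(e_j-f_{j-1})+\sum_{j=1}^N(-1)^j(e_j-f_j)+f_N-f_0 .$$
The first sum consists of martingale differences, and so does the second in reversed order. In each coordinate, every term has second moment at most $E^2$. Each coordinate of $e$ thus has root mean square at most $(\sqrt N+1)E$.

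*Step 4: The displacement has large entropy.* Cut $\mathbb R/q\mathbb Z$ into equal half-open arcs of length in $(\rho/2,\rho]$. Let $Z$ consist of $s\bmod q$ and the arcs containing the coordinates of $\Gamma s$. To bound the size of a fibre of $Z$, suppose temporarily that the $\bar y_j$ are independent and uniform.

Fix a value of $Z$, and fix $s(0),\dots,s(t-1)$. Two compatible values of $s(t)$ differ by $qk$ with $\operatorname{dist}(\Gamma_0k)<\rho/q=2hE/X$. By (2), each half-open cube of side $qh$ contains at most one of them.

The coordinates of $s$ are independent, with a symmetric unimodal mass function $\varphi$. By [17], for $N\ge4$,
$$\varphi(0)<\sqrt{\frac6{\pi((2X+1)^2-1)N}}\le\frac1{X\sqrt N}\le\frac1{qh}.$$
Consider the intervals $[jqh,(j+1)qh)$. For $j\ne0,-1$, the maximum of $\varphi$ on an interval is at most its average on the neighbouring interval toward zero. These maxima therefore sum, over all $j$, to at most $2\varphi(0)+1/(qh)\le3/(qh)$.

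Hence $s(t)$ is compatible with probability at most $(3/(qh))^p$. Every fibre of $Z$ has at most $(3/(qh))^{pT}|\mathcal Y|^N$ elements. Returning to the walk, (4) yields
$$H(Z\mid W_0)\ge pT\log(qh/3)-Nc_\sigma.\tag{6}$$

*Step 5: The client's messages nearly determine $Z$.* Let $M$ be the pair $(Y_1,\mathsf{aux}_1)$ in $W_N$. By the exchange property, $M$ and $\Pi$ determine $U_1(W_N)$ to within $2E$ modulo $q$. By (5), the pair $(M,W_0)$ determines $s\bmod q$. It also gives an estimate of each coordinate of $\Gamma s$ modulo $q$ with mean absolute error at most $(\sqrt N+3)E\le\rho$.

The offset $j\in\mathbb Z$ between the estimated arc and the true arc satisfies $\mathbb E|j|\le3$. Comparison with the mass function $2^{-|j|}/3$ bounds its entropy by $3+\log3<5$. Therefore
$$H(Z\mid W_0)\le H(M)+5mT\le pT\log q+\log\mathcal N_1(T)+5mT.$$
Combine this with (6), divide by $T$, and let $T\to\infty$. Since $N$ does not depend on $T$, the claim follows. ∎

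### B. Proof of Lemma 3

Say that a row vector $\xi$ is *held* if the parties have shares of $\xi z/q$ modulo 1. The held vectors are closed under integer combinations. They include all integer vectors supported on the available entries of $z$.

Suppose the earlier rows are held, and let $\xi$ be the next row. Let $Q$ be its order modulo the group generated by $\mathbb Z^{d_2}$ and the earlier rows. Then $Q\xi$ is an integer combination of earlier rows plus an integer vector. That vector is supported on available entries, so $Q\xi$ is held.

The product of these orders over all rows is $\operatorname{den}(F')$, so $Q$ is $S$-smooth. Grouping its prime factors greedily, write $Q=Q_1\cdots Q_k$ with all $Q_j\le S^2$ and at most one factor below $S$.

Put $\xi_0=Q\xi$ and $\xi_j=\xi_{j-1}/Q_j$. If $\xi_{j-1}$ is held, then so is
$$\xi_{j-1}-Q_j\lfloor\xi_j\rfloor=Q_j(\xi_j-\lfloor\xi_j\rfloor).$$
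Its entries lie in $[0,S^2]$, so its product with $z/q$ has absolute value below $1/4$. After one call to $\mathsf{Div}$ with $Q_j$, the parties hold $\xi_j-\lfloor\xi_j\rfloor$, and hence $\xi_j$.

Once $\xi_k=\xi$ is held, each party multiplies its share by $q$ and rounds, with total error at most 1. The unrounded shares are kept for later rows. This row uses $k\le1+\log Q/\log S$ calls and $\log Q+k$ auxiliary bits. Summing over the rows proves the lemma. ∎

### C. Proof of Lemma 4

We work on the torus $\mathbb R^{m\times p}/\mathbb Z^{m\times p}$. For large $I$, let $\mathcal Q$ be the set of $I^{\delta/(\gamma+\delta)}$-smooth integers in $(I,2I]$. By Dickman's theorem (see [20]), $|\mathcal Q|\ge cI$ for a constant $c>0$. We prove the following claim.

> Outside a set of measure $O((\log I)^{-2})$, every $D$ lies within $I^{-1/\gamma}(\log I)^{O(1)}$ of a rational matrix whose denominator divides an element of $\mathcal Q$.

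By the Borel–Cantelli lemma, almost every $D$ then has such an approximation for all large $I=2^j$. Taking $j=\lceil(\gamma+\delta/2)\ell\rceil$ and intersecting over rational $\delta$ proves the lemma.

*Step 1: A set of measure $(\log I)^{-O(1)}$.* For $Q\in\mathcal Q$ and $v\in(\mathbb Z/Q)^p$ with $v_1=1$, the lattice $\Lambda_v=\{k\in\mathbb Z^p:v^\top k\equiv0\}$ has index $Q$. Call $v$ *balanced* if $\Lambda_v$ contains $p$ independent vectors of norm at most $Q^{1/p}(\log Q)^p$.

At least half of all $v$ are balanced. This is clear for $p=1$. For $p\ge2$, draw $v$ uniformly and put $K=Q^{1/p}/\log Q$. A vector $k$ with $g=\gcd(k_2,\dots,k_p,Q)$ lies in $\Lambda_v$ with probability $g/Q$ if $g\mid k_1$, and never otherwise. The probability that $\Lambda_v$ has a nonzero vector of norm at most $K$ is thus at most
$$\sum_{g\le K}\frac gQ\Big(\frac{3K}g\Big)^p=o(1).$$
If there is no such vector, Minkowski's second theorem shows that $v$ is balanced.

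Consider all matrices $awv^\top/Q$, where $Q\in\mathcal Q$, $a$ is a unit modulo $Q$, and $v\in(\mathbb Z/Q)^p$ and $w\in(\mathbb Z/Q)^m$ are balanced. Each has denominator $Q$. They are distinct on the torus, because the first row and column determine $(Q,a,v,w)$. Their number is at least $I^{m+p}(\log I)^{-O(1)}$.

Take real representatives $D'$ and $D''$ of two of them. Among the short independent vectors of $\Lambda_{v'}$ and $\Lambda_{w''}$, there are $k$ and $l$ with $l^\top(D'-D'')k\ne0$. This number is an integer, because $D'k$ and $l^\top D''$ are integral. Since $1/m+1/p=1/\gamma$,
$$\|D'-D''\|\ge I^{-1/\gamma}(\log I)^{-O(1)}.$$
As $mp/\gamma=m+p$, the $I^{-1/\gamma}$-neighbourhood $\mathcal E$ of these matrices has measure at least $(\log I)^{-O(1)}$.

*Step 2: Expansion when $mp>1$.* Let $\mathrm{SL}_p(\mathbb Z)$ act on the right if $p\ge2$, and let $\mathrm{SL}_m(\mathbb Z)$ act on the left otherwise. The action preserves measure and denominators.

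By [18], a group of automorphisms of a torus has a spectral gap unless it acts on some nontrivial invariant factor torus through a virtually abelian group. Our representation is a sum of copies of the standard one. The group therefore acts faithfully on every nontrivial factor, and it is not virtually abelian.

Apply the spectral gap to indicator functions. We obtain a finite set $\Sigma$ of group elements and $c'>0$ such that any set of measure $\mu$, together with its images under $\Sigma$, has measure at least $\mu+c'\mu(1-\mu)$.

Starting from $\mathcal E$, the measure exceeds $1-(\log I)^{-2}$ after $O(\log\log I)$ such enlargements. Each multiplies the approximation error by at most a constant. This proves the claim.

*Step 3: The case $m=p=1$.* Here a standard second moment argument applies (cf. [22]). Put $\rho=(\log I)^3/I$, and count the $Q\in\mathcal Q$ with $\operatorname{dist}(QD)\le\rho$. The mean count is at least $2c\rho I$.

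The indicator of $[-\rho,\rho]$ has Fourier coefficients $|c_k|\le\min\{2\rho,1/(\pi|k|)\}$, so $\sum_{j\ne0}c_{ja}^2\le3\rho/a$. For $g=\gcd(Q,Q')$, the Cauchy–Schwarz inequality bounds the covariance of the two events:
$$\sum_{j\ne0}c_{jQ/g}\,c_{jQ'/g}\le\frac{3\rho g}I.$$
Since $\sum_{Q,Q'\le2I}\gcd(Q,Q')=O(I^2\log I)$, the variance of the count is $O(\rho I\log I)$. By Chebyshev's inequality, the count vanishes with probability $O((\log I)^{-2})$. Otherwise the approximation error is at most $\rho/I$, as required for $\gamma=1/2$. ∎

### D. Proof of Lemma 5

Put $\varepsilon=2^{-\ell}$ and $h=\varepsilon^{-m/(m+p)}$, so that $h^{-p/m}=\varepsilon h\le1$. Write $\lesssim$ for inequality up to a factor $2^{o(\ell)}$. By (1),
$$\operatorname{dist}(Dk)\gtrsim\varepsilon h\qquad\text{for }0<\|k\|\le h.\tag{7}$$

The lattice of points $(k/h,(Dk-l)/(\varepsilon h))$, with $k\in\mathbb Z^p$ and $l\in\mathbb Z^m$, has covolume 1. Its shortest nonzero vector has norm $\gtrsim1$ by (7). By Minkowski's second theorem, its covering radius is $\lesssim1$. Hence, for every $w\in\mathbb R^m$, there are integer vectors $k,l$ with
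$$\|k\|\lesssim h,\qquad\|Dk+w-l\|\lesssim\varepsilon h.\tag{8}$$

Next, every $k$ in the lattice $\{k\in\mathbb Z^p:D'k\in\mathbb Z^m\}$ has $\operatorname{dist}(Dk)\le\varepsilon\|k\|$. By (7), its nonzero vectors have norm $\gtrsim h$. A reduced basis matrix $K_0$ has bounded orthogonality defect, so
$$\|K_0^{-1}\|\lesssim1/h,\qquad|\det K_0|=\operatorname{den}(D').$$

Put $L_0=D'K_0$ and $E_0=(D-D')K_0$. For $j=1,\dots,\tau-1$, apply (8) column by column to obtain integer matrices $K_j,L_j$ such that $\|K_j\|\lesssim h$ and
$$E_j=DK_j+\sum_{i=1}^jG_iK_{j-i}-L_j\quad\text{satisfies}\quad\|E_j\|\lesssim\varepsilon h.$$
The associated block lower triangular Toeplitz matrices satisfy $\mathbf G\mathbf K=\mathbf L+\mathbf E$. Define $\mathbf G'=\mathbf L\mathbf K^{-1}$. Its rows lie in the row lattice of $\mathbf K^{-1}$, which contains $\mathbb Z^{p\tau}$ with index $\operatorname{den}(D')^\tau$.

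Finally, write $\mathbf K=(I+\mathbf J)(I\otimes K_0)$, where $\mathbf J$ is strictly block lower triangular and $\|\mathbf J\|\lesssim1$. Then
$$\mathbf G-\mathbf G'=\mathbf E\,(I\otimes K_0^{-1})\sum_{i=0}^{\tau-1}(-\mathbf J)^i.$$
Every block $E_jK_0^{-1}$, including $E_0K_0^{-1}=D-D'$, has norm $\lesssim\varepsilon$. Since $\tau$ is fixed, the lemma follows. ∎

### E. Proof of Theorem 1

Let $D$ satisfy (1) and the conclusion of Lemma 4.

*Lower bound.* Put $X=2^{\ell_y}$, $\theta=2^{\ell_u-\ell_y}$, $E=\theta X\epsilon$, and $\Gamma_j=\theta G_j$. Let $d>0$ be the largest absolute entry of $D$, and let $\epsilon\le d/2$.

Let $v$ be the unit vector that selects the column of this entry. The measurements $0$ and $v/(4X)$ have the same encoding, so $d/(4X)\le2\epsilon$. The encoded response to $v$ must fit in $\mathbb Z_q$. These two facts give
$$X\ge d/(8\epsilon),\qquad q\ge d\theta X.\tag{9}$$

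Fix $\eta$ and $c$ as in (1), and put $L=(c/(2\epsilon))^{1/(1+p/m+\eta)}$. Then $\operatorname{dist}(Dk)\ge2\epsilon L$ for $0<\|k\|\le L$. Let $\theta_+=\max\{1,\theta\}$ and $h=\max\{1,\lfloor L/\theta_+\rfloor\}$. We check (2), which is vacuous if $h=1$.

- If $\theta\ge1$, then $\theta k$ is an integer vector of norm at most $L$. Hence $\operatorname{dist}(\theta Dk)\ge2\epsilon L\ge2h\theta\epsilon$.
- If $\theta<1$, then $1/\theta$ is an integer. Hence $\operatorname{dist}(\theta Dk)\ge\theta\operatorname{dist}(Dk)\ge2h\theta\epsilon$.

We have $h\ge L/(2\theta_+)$. By (9) and $q>2X$, the modulus is at least a constant times $\theta_+/\epsilon$. Lemma 2 now gives
$$R\ge p\log(qh)-O(1)\ge p\log(L/\epsilon)-O(1).$$
Letting $\eta\to0$ yields the coefficient $p+\gamma$.

*Accuracy of Protocol 2.* Fix $\delta>0$ and $\tau$. Let $\beta=2+\sup\|x(t)\|$, where the supremum is over all times and admissible measurements. Put $S=2^{\delta\ell}$, and choose a prime $q$ between $4d_2S^2\beta2^\ell$ and twice that number.

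Let $\hat x$ be the decoded state at the start of a block. While $\|\hat x\|\le\beta$, Lemma 3 applies. The decoded results of the block then equal $F$ applied to $\hat x$ and the true measurements, up to an error of at most
$$\epsilon_1=\beta\|F-F'\|+2^{-\ell}(\|F\|+2)\le2^{-\ell+o(\ell)}.$$
They fit in $\mathbb Z_q$ for large $\ell$, because $q/2^\ell\to\infty$.

From one block to the next, $\hat x-x$ is multiplied by $A^\tau$ and perturbed by at most $\epsilon_1$. It therefore remains $O(\epsilon_1)$. For large $\ell$, induction gives $\|\hat x\|\le\beta$ and $\|u-\hat u\|=O(\epsilon_1)$ at all times. Thus $\ell=(1+o(1))\log(1/\epsilon)$ suffices.

*Privacy and rate.* The schedule of calls is public. By Lemma 1, everything a party receives is uniform and independent of the past, so $\sigma=0$.

Each of the $n$ rounded columns and $n$ rounded rows contributes a divisor of $2^\ell$ to the denominator. Hence $\operatorname{den}(F')$ divides $2^{2n\ell}\operatorname{den}(D')^\tau$ and is $S$-smooth. Lemma 3 gives
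$$R\le\big(p(1+2\delta)+\gamma+\delta+2n/\tau\big)\ell+O(1).$$
Since $\delta$ and $\tau$ are arbitrary, the theorem follows. ∎

### F. Proof of Theorem 2

*Upper bound.* Define $\beta$ as above, with the supremum also taken over $\mathcal C$. Choose a prime $q$ between $\ell2^\ell$ and $\ell2^{\ell+1}$.

For an accepted entry, $e-z$ lies in $[0,q)$ and therefore equals $r$. Step 4 of Protocol 3 thus gives shares of an integer vector within $3/2$ of $F'z$. The accuracy argument of Appendix E applies uniformly on the compact set $\mathcal C$, and it remains valid after step 5.

Until the masks run out, everything a party receives is fresh and uniform. Masks are therefore rejected independently, with probability $O(1/\ell)$, whatever the secrets are. For large $\ell$, the mean consumption per block is below $1+\delta$. By the strong law of large numbers, the largest excess of consumption over supply is almost surely finite. A finite initial stock thus makes the probability of ever running out at most $\sigma$.

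The views under any two secrets can be coupled to agree unless the masks run out, so the protocol is $\sigma$-private. Its rate is
$$R=\big(p+(1+\delta)(m+p+2n/\tau)\big)\log q,$$
where $\log q=(1+o(1))\log(1/\epsilon)$ and $\delta,\tau$ are arbitrary.

*Lower bound.* As in the distribution switching technique of [13], we use the fact that one view is consistent with several secrets. Choose $\mathcal K_0\in\mathcal C$ and $a>0$ such that adding $a$ to any entry $(i,j)$ of its feedthrough matrix gives a controller $\mathcal K_{ij}\in\mathcal C$.

Fix $T$. Define $X,\theta,E$ as in Appendix E, and let $\Gamma$ be $\theta$ times the Toeplitz matrix of $\mathcal K_0$. One of $\mathcal K_0$ and $\mathcal K_{11}$ has a feedthrough entry of size at least $a/2$. Hence (9) holds with $d=a/2$ for $\epsilon\le a/4$.

Let $\mathcal A$ be the set of multiples of $\lfloor(8m+6)X\epsilon/a\rfloor+1$ in $[0,X/4]$. By (9), $|\mathcal A|\ge a/((32m+88)\epsilon)$, and distinct $\alpha,\alpha'\in\mathcal A$ satisfy
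$$(8m+6)E<\theta a|\alpha-\alpha'|\le q/2.\tag{10}$$
Distances between shares are taken modulo $q$ below.

Let $\nu$ be the law of $V_1$ under $\mathcal K_0$ and zero measurements. Call a view *regular* if it is possible with zero measurements under each of $\mathcal K_0,\mathcal K_{11},\dots,\mathcal K_{1p}$. Regular views have $\nu$-measure at least $1-p\sigma$.

*Step 1: The auxiliary input fixes the shares locally.* Suppose two regular views have the same $\mathsf{aux}_1$ and $\Pi$, and their input shares differ by a sequence $\Delta$ with entries in $\mathcal A-\mathcal A$. By the exchange property for $\mathcal K_0$, their output shares differ by $\Gamma\Delta$ to within $2E$.

The exchange property for $\mathcal K_{1j}$ gives the same conclusion with $\theta a\Delta_j(t)$ added to the first output. Hence $\theta a\Delta_j(t)$ is within $4E$ of zero. By (10), $\Delta=0$, and the output shares are within $2E$ of each other.

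*Step 2: The shares can be moved.* Fix a controller and an admissible integer input $\bar y$. Couple its execution with one under $\mathcal K_0$ and zero input, so that the views of $P_2$ agree except with probability $\sigma$. Then couple the view of $P_1$ in the first execution with a sample from $\nu$, losing a further $\sigma$.

This gives two views of $P_1$, each with law $\nu$. Except with probability $2\sigma$, they have the same transcript, their input shares differ by $\bar y$, and their output shares differ by the exact encoded response to within $2E$.

Now let $\Delta\in\mathcal A^{pT}$ and $w\in\mathcal A^{mT}$. Let $w^{(i)}$ be the input sequence whose first component is the $i$th component of $w$ and whose other components vanish. Chain the $2m+1$ couplings for
$$(\mathcal K_0,\Delta),\qquad(\mathcal K_{i1},w^{(i)}),\qquad(\mathcal K_0,-w^{(i)}),\qquad i=1,\dots,m.$$
With probability at least $1-(4m+2+p)\sigma\ge1/2$, the last view is a *$(\Delta,w)$-partner* of the first. This means that it is regular, has the same transcript, has input share shifted by $\Delta$, and has output share shifted by $\Gamma\Delta+\theta aw$ to within $(4m+2)E$.

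*Step 3: Counting.* By averaging, some view has partners for at least half of all pairs $(\Delta,w)$. Suppose two of these partners have the same $\mathsf{aux}_1$. By Step 1, their values of $\Delta$ agree, and their values of $\theta aw$ are within $(8m+6)E$. By (10), their values of $w$ agree too.

Therefore $\mathcal N_1(T)\ge\frac12|\mathcal A|^{(m+p)T}$. Together with $q>2X$ and (9), this gives
$$R\ge(m+2p)\log(1/\epsilon)-O(1).\qquad∎$$
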